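# Bundling Clauses Raises the Ground State Energy of Random $K$-SAT above its Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A bond of the $\pm J$ Viana–Bray spin glass is a pair of opposite 2-clauses. At equal numbers $\alpha N$ of clauses, zero temperature replica symmetric theory gives this model the same energy as random 2-SAT. We ask whether the true ground state energies agree, and prove that 2-SAT has the strictly lower one for every $\alpha>1$. More generally, fix $K\ge2$ and group the clauses into bundles, each forbidding a given set of at least two patterns on $K$ randomly chosen and randomly negated variables, as in NAE-SAT or XORSAT. For every $\alpha$ above the $K$-SAT threshold, the ground state energy exceeds that of $K$-SAT by an amount of order $N$. The proof shows that the best replica symmetric energy of $K$-SAT is never exact above the threshold, and converts this failure into the energy gap. The size of the gap is not computed.

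## I. INTRODUCTION

Random constraint satisfaction problems and diluted spin glasses are studied with the same tools, and results are often carried from one family to the other. An early instance occurs in the work of Monasson and Zecchina on random $K$-SAT [1]. They observed that the 2-SAT cost function is a Viana–Bray Hamiltonian [2] plus a random field. They regarded this field as irrelevant at zero temperature, and on that ground borrowed a stability analysis from the spin glass.

The remark has a precise form. Simply erasing the field would change the threshold. But the field also cancels if the clauses are drawn in opposite pairs, $(x\vee y)$ together with $(\bar x\vee\bar y)$, their total number being kept fixed. One then obtains a Viana–Bray model with the same threshold as 2-SAT, the same zero temperature replica symmetric (RS) equation and the same RS energy. The whole sequence of solutions found in [1], with fields on the multiples of $1/p$, is common to both models. For $K\ge3$, the RS energy is likewise common to $K$-SAT, not-all-equal SAT (NAE-SAT) and XORSAT.

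It is therefore natural to ask whether the true ground state energy depends on the way the clauses are grouped. We show that it does, at every density above the threshold, and that independent clauses are strictly the least frustrated choice. The argument has two parts. We first prove that the optimal RS solution is unstable throughout the unsatisfiable phase. We then prove that, if bundling had no cost, the RS energy would be exact.

Section **II** defines the models, recalls what is known and states the results. Section **III** describes the RS optimum, and Section **IV** gives a sum rule for the cost of bundling. The instability is established in Section **V** and turned into an energy gap in Sections **VI** and **VII**. Open questions are discussed in Section **VIII**.

## II. THE MODELS, KNOWN FACTS AND MAIN RESULTS

Consider $N$ spins $S_i=\pm1$. A literal is one of the $2N$ functions $\pm S_i$, and is true when it equals $+1$. A random $k$-clause consists of $k$ independent uniform literals, and is violated when all of them are false.

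Fix $K\ge2$ and a set $\mathcal P\subset\{\pm1\}^K$ of $r\ge1$ patterns. A random *bundle* consists of $K$ independent uniform literals, and is violated when their values form a pattern of $\mathcal P$. Its cost, zero or one, is the sum of the costs of $r$ clauses on the same variables. The *$\mathcal P$-model* has a Poisson number of independent bundles with mean $\alpha N/r$, hence $\alpha N$ clauses on average.

The case $r=1$ is $K$-SAT. Two opposite patterns give NAE-SAT, and the $2^{K-1}$ patterns of a given parity give XORSAT. For $K=2$ both reduce to the $\pm J$ Viana–Bray model of mean connectivity $\alpha$, the energy being the number of frustrated bonds.

Let $E_N^{\mathcal P}$ be the expected minimal number of violated bundles, and $E_N$ the same quantity for $K$-SAT. We put
$$e_K(\alpha)=\lim_{N\to\infty}E_N/N,\qquad e_{\mathcal P}(\alpha)=\liminf_{N\to\infty}E^{\mathcal P}_N/N. \tag{1}$$
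Fixing the number of bundles, or forbidding repeated variables, does not change (1). The ground state energy has variance $O(N)$, so the averages describe typical samples.

To define the RS energy, let $\nu$ be a probability law on $[0,1]$. We call independent samples $w_j$ of $\nu$ *inputs*. Let $X,X'$ be independent, each the sum of a Poisson$(\alpha K/2)$ number of independent copies of $u=\min(w_1,\dots,w_{K-1})$. Set
$$V=\min(X,X'),\qquad M=\min(w_1,\dots,w_K), \tag{2}$$
$$\mathcal E(\nu)=\mathbb EV-\alpha(K-1)\,\mathbb EM,\qquad e_{RS}(\alpha)=\max_\nu\mathcal E(\nu). \tag{3}$$
The maximum exists by weak continuity, and $e_{RS}\ge\mathcal E(\delta_0)=0$. If the law of $z$ solves equation (30) of [1] and $\nu$ is the law of $\min(1,z^+)$, then $\mathcal E(\nu)$ is the energy (31) of [1].

The earlier results relevant to us are the following.

- The limit $e_K$ exists [3]. It is positive exactly when $\alpha$ exceeds the satisfiability threshold $\alpha_c(K)$. For $K=2$, where $\alpha_c=1$, see [4]. For $K\ge3$ this is Theorem 1.1 of [5], which builds on [6,7].

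- Interpolation bounds $e_K$ from below by the RS energy and by its replica symmetry breaking refinements [8,9]. The full hierarchy of these bounds is now known to be exact [5]. This formula does not by itself say when the RS level suffices.

- The instability of RS solutions of diluted spin glasses is a classical prediction [10]. For large $K$, symmetry breaking has been proved near the $K$-SAT threshold [11]. At large $\alpha$, ground state energies are described up to $o(\sqrt\alpha)$ by Gaussian spin glasses [12].

We know of no strict comparison between these models that covers all densities above the threshold. Our main result provides one.

**Theorem 1.** *Let $K\ge2$, $r\ge2$ and $\alpha>\alpha_c(K)$. Then $e_{\mathcal P}(\alpha)>e_K(\alpha)$.*

Its proof relies on the following statement.

**Theorem 2.** *Let $K\ge2$ and $\alpha>\alpha_c(K)$. Then $e_K(\alpha)>e_{RS}(\alpha)$.*

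For $K=2$, writing $e_{VB}$ for the Viana–Bray energy, we thus have
$$e_{RS}(\alpha)<e_2(\alpha)<e_{VB}(\alpha)\qquad\text{for all }\alpha>1. \tag{4}$$

## III. THE REPLICA SYMMETRIC OPTIMUM

Let us first see why RS theory does not distinguish the models named above. In each of them, two patterns of $\mathcal P$ always differ in at least two places. RS theory attaches bundles to independent spins, whose reversal costs $|z_j|$. A bundle is violated by the preferred values of its spins with probability $r2^{-K}$. Any single flip then repairs it, so it costs $\min(1,|z_1|,\dots,|z_K|)$.

Similarly, a bundle attached to a new spin penalizes at most one value of that spin. Each value is penalized with probability $r2^{-K}$, by the amount $\min(1,|z_1|,\dots,|z_{K-1}|)$. The factor $r$ cancels against the density $\alpha/r$, and one obtains the functional $\mathcal E$ in every case.

We shall need the fact that the maximum in (3) is reached at a solution of the RS equation.

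**Lemma 1.** *Suppose that $e_{RS}>0$. Let $\nu$ be a maximizer and $z=X-X'$. Then $\min(1,z^+)$ has law $\nu$. Moreover, either $z$ has support $p^{-1}\mathbb Z$ and $\nu$ has support $\{0,1/p,\dots,1\}$ for some integer $p\ge1$, or $\nu$ has support $[0,1]$.*

*Proof.* Put $T(x)=\nu((x,1])$ and $\tilde T(x)=\mathbb P(z>x)$. Rescaling the inputs multiplies $\mathcal E$ by the same factor. Since $\mathcal E(\nu)>0$, the point $1$ lies in the support of $\nu$, so $T>0$ on $[0,1)$.

Adding a term $u$ to $X'$ raises $V$ by $\min(u,z^+)$, and $z$ is symmetric. Hence the derivative of $\mathcal E$ in the direction $\delta_b-\nu$ is $\alpha K(K-1)[g(b)-c]$, where
$$g(b)=\int_0^bT^{K-2}(\tilde T-T)\,dx,\qquad c=\int g\,d\nu .$$
Thus $g\le c$ on $[0,1]$, with equality on the support of $\nu$.

If the smallest point $b$ of the support were positive, we would have $T=1$ and $\tilde T\le1/2$ on $[0,b)$. This would give $c=g(b)<0=g(0)$, which is impossible. So $0$ is in the support and $c=0$.

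On a gap of the support, $T$ is constant and $g$ is concave. Since $g$ is nonpositive and vanishes at both ends, it vanishes on the gap. Therefore $g\equiv0$, and $T=\tilde T$ on $[0,1)$ by right continuity. This is the first claim.

The support of a symmetric compound Poisson variable is the closed group generated by its jumps. In particular $z$ is unbounded, so $\nu$ has an atom at $1$ and the group contains $1$. It is therefore $p^{-1}\mathbb Z$ or $\mathbb R$. ∎

## IV. A SUM RULE AND THE $K=1$ TOY MODEL

For $0\le s\le1$, let $G_{N,s}$ be the cost function made of Poisson$((1-s)\alpha N)$ random $K$-clauses and Poisson$(s\alpha N/r)$ bundles. It interpolates between $K$-SAT and the $\mathcal P$-model.

Let $W$ be a fixed integer-valued function of the spins. Draw $K$ uniform indices and a uniform sign vector $J\in\{\pm1\}^K$. Let $\Gamma\subset\{\pm1\}^K$ be the set of values taken at these indices by the ground states of $W+G_{N,s}$. With $J$ acting coordinatewise, we define the *locking* event
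$$\mathcal L=\{|\Gamma|\ge2\ \text{ and }\ J\Gamma\subset\mathcal P\}.$$

**Lemma 2.** *For all $N$, $\alpha$ and $W$,*
$$\frac{d}{ds}\,\mathbb E\min(W+G_{N,s})=\frac{\alpha N}{r}\,\mathbb P(\mathcal L). \tag{5}$$

*Proof.* The derivative of an average with respect to a Poisson mean is the expected effect of one more constraint. Energies are integers. A new constraint therefore raises the minimum by one if all ground states violate it, and leaves it unchanged otherwise.

If $|\Gamma|=1$, the minimum rises with probability $r2^{-K}$ for a bundle and $2^{-K}$ for a clause. With the rates $\alpha N/r$ and $-\alpha N$, these contributions cancel. If $|\Gamma|\ge2$, a clause costs nothing, while a bundle costs one exactly on $\mathcal L$. ∎

Taking $W=0$ gives
$$\Delta_N:=E_N^{\mathcal P}-E_N\ge0 .$$
This weak inequality is in the spirit of McDiarmid's comparison of directed and undirected percolation [13]. Our task is to bound $\mathbb P(\mathcal L)$ away from zero.

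As a check, take $K=1$ and $r=2$. Every bundle is violated, so $e_{\mathcal P}=\alpha/2$. Locking means that the chosen spin is free. This has probability $e^{-t}I_0(t)$, where $t=(1-s)\alpha$ and $I_\ell$ is the modified Bessel function. Integrating (5) gives
$$e_{\mathcal P}-e_1=\frac\alpha2e^{-\alpha}[I_0(\alpha)+I_1(\alpha)],$$
in agreement with equation (24) of [1].

For the Viana–Bray model, locking asks for much more. Two randomly chosen spins must both vary among the ground states, and always flip together.

## V. INSTABILITY OF THE RS OPTIMUM FOR ALL $K$

In this section we prove Theorem 2. There is nothing to prove if $e_{RS}=0$, so we take $\nu$, $T$ and $z$ as in Lemma 1. We follow the strategy of Toninelli for the Sherrington–Kirkpatrick model [14], in which an Almeida–Thouless instability is used to improve the interpolation bound.

Write $z=\sum_{i=1}^m\varepsilon_iu_i$, where $m$ is Poisson$(\alpha K)$ and the $\varepsilon_i$ are fair signs. The mean number of terms with $u_i>|x|$ is
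$$\Lambda(x)=\alpha K\,T(|x|)^{K-1}\,\mathbf 1_{\{|x|<1\}}.$$
The instability comes from the next inequality.

**Lemma 3.** *For almost every $x\in(-1,1)$ one has $\mathbb E\Lambda(x-z)\ge2T(|x|)$. The inequality is strict for almost every $x\in(0,1)$.*

*Proof.* Reverse the signs $\varepsilon_1,\dots,\varepsilon_m$ one after the other, so that the sum travels from $z$ to $-z$. Step $i$ crosses an interval of half-length $u_i$. Given $m$ and all the $u_j$, the centre of this interval is distributed as $z-\varepsilon_iu_i$. By the Mecke formula for Poisson processes, the expected number of steps crossing $x$ is $\mathbb E\Lambda(x-z)$.

Leave aside the countably many $x$ at which the path lands with positive probability. At least one step crosses $x$ whenever $|z|>|x|$, an event of probability $2T(|x|)$ by Lemma 1.

Finally, with positive probability $m=2$, $u_1=u_2=1$ and $\varepsilon_2=-\varepsilon_1=1$. The path is then $0\to2\to0$, and it crosses every point of $(0,1)$ although $z=0$. ∎

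Put $a=\alpha K(K-1)$. Multiplying the inequality by $\Lambda(x)$ and integrating, we get
$$Q_*:=\frac{(K-1)^2}{8}\int\Lambda(x)\,\mathbb E\Lambda(x-z)\,dx-\frac a2\int_0^1T^K\,dx\;>\;\frac a2(K-2)\int_0^1T^K\,dx\;\ge\;0. \tag{6}$$

**The one-step bound.** A *survey* is a probability law on $[0,1]$. Consider a random survey which equals $\delta_0$ with probability at least $1/2$. Give each input of (2) an independent copy of this survey, and draw the input from it. Let $\mathbb E'$ and $\mathrm{Var}'$ refer to these draws, the surveys and the Poisson numbers being fixed. Then, for every $y>0$,
$$e_K\ge-\frac1y\,\mathbb E\ln\mathbb E'e^{-yV}+\frac{\alpha(K-1)}y\,\mathbb E\ln\mathbb E'e^{-yM}. \tag{7}$$
This is the zero temperature bound of [8,9], stated for all $K\ge2$ in [5, Theorem 2.2 and Section 3]. There an input is $(Jh)^+$ with a quenched fair sign $J$, and (7) is the case $h\ge0$.

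Suppose that the mean survey is $\nu$. Since $0\le V\le m$, we may expand (7) at small $y$:
$$e_K\ge e_{RS}-\frac y2D+O(y^2),\qquad D=\mathbb E\,\mathrm{Var}'V-\alpha(K-1)\,\mathbb E\,\mathrm{Var}'M. \tag{8}$$
It suffices to find such surveys with $D<0$.

**Expansion for rare two-point surveys.** Let $\kappa$ be a law on intervals $I=[w^-,w^+]\subset[0,1]$, and let $\bar\kappa$ be the law of an endpoint chosen by a fair coin. We call $\kappa$ *admissible* if $\bar\kappa\le C\nu$ for some constant $C$.

Let $\kappa$ be admissible and $\eta$ small. With probability $\eta$, take the survey to be uniform on the two endpoints of an interval drawn from $\kappa$. Otherwise take a point mass, at a location drawn from $(\nu-\eta\bar\kappa)/(1-\eta)$. The mean survey is $\nu$. The condition on $\delta_0$ holds for small $\eta$, because $\nu(\{0\})=\mathbb P(z\le0)>1/2$.

Two draws from the same survey have the joint law
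$$\int\delta_w\otimes\delta_w\,d\nu-\frac\eta4\int(\delta_{w^+}-\delta_{w^-})\otimes(\delta_{w^+}-\delta_{w^-})\,d\kappa .$$
Taking the product over the inputs, we obtain for $F=V$ and for $F=M$
$$\mathbb E\,\mathrm{Var}'F=-\,\mathbb E\sum_{A\neq\emptyset}\Big(-\frac\eta4\Big)^{|A|}(\nabla_AF)^2. \tag{9}$$
Here $A$ runs over sets of inputs. The symbol $\nabla_A$ denotes the iterated difference in these inputs, across independent intervals of law $\kappa$, while the other inputs have law $\nu$. The terms with $|A|\ge3$ sum to $O(\eta^3)$, since $m$ has all exponential moments.

As a function of the inputs of a single term $u_i$, the quantity $V$ is a constant plus $\min(w_1,\dots,w_{K-1},z^+)$, with an independent $z$ formed from the other terms. By Lemma 1, its differences are distributed as those of $M$.

Single inputs are counted $\alpha K(K-1)$ times in each part of $D$, so the order $\eta$ cancels. Pairs inside one term of $V$, and pairs inside $M$, have the net weight
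$$\alpha K\binom{K-1}2-\alpha(K-1)\binom K2=-\frac a2 .$$
Let $v$ be the minimum of $K-2$ inputs, with $v=1$ if $K=2$, and put $I_v=I\cap[0,v]$. The double difference for such a pair is the length $|I_v\cap I'|$.

There remain the pairs of inputs in two different terms of $V$, whose mean number is $a^2/2$. These two terms move across intervals $I_v$ and $I'_{v'}$. Since $2V=X+X'-|X-X'|$, the absolute double difference is distributed as $|\varepsilon I_v\cap(z+\varepsilon'I'_{v'})|$. Here $\varepsilon,\varepsilon'$ are fair signs and all the variables are independent. Altogether,
$$D=-\frac{\eta^2}{16}\,Q(\kappa)+O(\eta^3),\qquad Q(\kappa)=\frac{a^2}2\,\mathbb E|\varepsilon I_v\cap(z+\varepsilon'I'_{v'})|^2-\frac a2\,\mathbb E|I_v\cap I'|^2. \tag{10}$$

**Choice of the intervals.** We need an admissible $\kappa$ with $Q(\kappa)>0$. As $Q$ is quadratic in $\kappa$, the normalization of $\kappa$ does not affect the sign.

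Suppose that $z$ has support $p^{-1}\mathbb Z$, as for the solutions of [1]. Give the cell $[\ell/p,(\ell+1)/p]$ the weight $T(\ell/p)$, for $0\le\ell<p$. This choice is admissible by Lemma 1.

The set $I_v$ is the whole cell with probability $T(\ell/p)^{K-2}$, and has length zero otherwise. Each cell of $[-1,1]$ thus occurs as $\varepsilon I_v$ with weight $\Lambda/(2\alpha K)$. Two cells overlap in length $1/p$ if they coincide and in length zero otherwise. Substitution in (10) gives $Q(\kappa)=Q_*/p$, which is positive by (6).

The case where $\nu$ has support $[0,1]$ is treated in Appendix A. In both cases we choose $\eta$ small in (10), and then $y$ small in (8). This proves Theorem 2. ∎

## VI. AVERAGED FIELDS AND BACKBONE REARRANGEMENTS

We now derive a consequence of $e_K>e_{RS}$ for finite samples. In a finite sample, the cost of one more clause is zero or one, whereas the inputs of (3) may be fractional. Section IX of [1] interprets fractional fields as averages. We use an average over a small random perturbation of the formula.

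Fix $\lambda\ge1$. A *batch* $B$ is a Poisson$(\lambda)$ collection of random $(K-1)$-clauses; we use the same letter for its cost function. Let $G=G_{n,s}$. The *backbone* $\mathcal B$ of $G+B$ is the set of literals that are false in all its ground states.

Take two independent batches $B_1,B_2$ and the same $G$, and call the backbones $\mathcal B_1,\mathcal B_2$. We define
$$q_1=\frac{|\mathcal B_1\setminus\mathcal B_2|}{2n},\qquad q_2=\frac{|\mathcal B_2\setminus\mathcal B_1|}{2n},\qquad\rho_n(s)=\mathbb E[q_1q_2].$$
Thus $\rho_n$ measures how far the two backbones are from being nested. Let also $U_n(s)=\mathbb E\min(G_{n,s}+B)$.

**Lemma 4.** *There is a constant $C=C(K,\alpha)$ such that*
$$U_{n+1}(s)-U_n(s)\le e_{RS}+C\Big(s+\lambda^{-1/2}+\sqrt{\rho_n(s)}\Big)+o(1), \tag{11}$$
*where $o(1)$ tends to zero as $n\to\infty$ at fixed $\lambda$, uniformly in $s$.*

*Proof.* We start with the cavity comparison of [15], and then estimate its two terms.

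**(I) Adding a spin.** The constraints of $G_{n+1,s}$ that avoid the last spin form a system $G'$ on $n$ spins. Its two Poisson means are those of $G$ multiplied by $(n/(n+1))^{K-1}$. The law of $G'$, and that of any system with intermediate means, is within $O(n^{-1/2})$ of the law of $G$ in total variation. The batches on $n$ and $n+1$ spins can be coupled so as to differ by $O(\lambda/n)$ clauses on average.

To pass from $G'$ to $G$, one adds some bundles and a Poisson number of clauses with mean $(1-s)\alpha(K-1)+O(1/n)$. A clause costs one exactly when all its literals lie in the backbone. Put $b=|\mathcal B|/(2n)$. Integrating over the Poisson mean, we see that the energy rises by at least $(1-s)\alpha(K-1)\mathbb Eb^K-o(1)$.

To pass from $G'$ to $G_{n+1,s}$, one adds the constraints containing the last spin. The bundles, and the clauses containing it more than once, cost at most $s\alpha K+o(1)$. For each value of that spin, the other clauses leave an independent Poisson collection of $(K-1)$-clauses, with mean at most $d=\alpha K/2$.

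Let $Y,Y'$ be two such collections with mean exactly $d$, and put
$$H(Y)=\min(G+B+Y)-\min(G+B).$$
We have shown that
$$U_{n+1}-U_n\le\mathbb E\min(H(Y),H(Y'))-\alpha(K-1)\,\mathbb Eb^K+2\alpha Ks+o(1). \tag{12}$$

**(II) Averaged costs are almost additive.** Condition on $G$. For a literal $\ell$, put $w(\ell)=\mathbb P_B(\ell\in\mathcal B)$. Let $\nu_G$ be the law of $w(\ell)$ for a uniform literal.

Let $F(B)=\min(G+B)$ and $D_cF=F(B+c)-F(B)\in\{0,1\}$. Define
$$\phi_k(c_1,\dots,c_k)=\mathbb E_BD_{c_1}\cdots D_{c_k}F .$$
The Fock space identity and the Poincaré inequality for Poisson processes [16] state that
$$\sum_{k\ge1}\frac{\lambda^k}{k!}\,\mathbb E\phi_k^2=\mathrm{Var}_BF\le\lambda\,\mathbb E(D_cF)^2,$$
where the arguments are independent random $(K-1)$-clauses. The right side is at most $\lambda$. Hence $\mathbb E|\phi_k|\le(k!\,\lambda^{1-k})^{1/2}$.

Expanding $\prod_{c\in Y}(1+D_c)$ shows that $\mathbb E_BH(Y)$ is the sum of the $\phi_k$ over the nonempty subcollections of $Y$. There are on average $d^k/k!$ subcollections of size $k$. Therefore
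$$\mathbb E_Y\Big|\mathbb E_BH(Y)-\sum_{c\in Y}\phi_1(c)\Big|\le C_0\lambda^{-1/2},\qquad C_0=\sum_{k\ge2}\frac{d^k}{\sqrt{k!}} .$$

Now $\phi_1(c)$ is the probability that all literals of $c$ lie in $\mathcal B$, so $\phi_1(c)\le\min_{\ell\in c}w(\ell)$. Also, the average of a minimum is at most the minimum of the averages. Given $G$, it follows that
$$\mathbb E\min(H(Y),H(Y'))\le\mathbb E_{\nu_G}V+2C_0\lambda^{-1/2}. \tag{13}$$

**(III) The clause term.** For two literals, let $\theta(\ell,\ell')$ be the smaller of the two probabilities
$$\mathbb P_B(\ell\in\mathcal B,\ \ell'\notin\mathcal B),\qquad\mathbb P_B(\ell\notin\mathcal B,\ \ell'\in\mathcal B).$$
It is the first one when $w(\ell)\le w(\ell')$. Given $K$ literals, single out one with the smallest $w$. The union bound gives
$$\mathbb P_B(\ell_1,\dots,\ell_K\in\mathcal B)\ge\min_jw(\ell_j)-\sum_{i<j}\theta(\ell_i,\ell_j).$$
Averaging over the literals, still given $G$, we get
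$$\mathbb E_Bb^K\ge\mathbb E_{\nu_G}M-\binom K2\mathbb E_{\ell,\ell'}\theta . \tag{14}$$

The square of $\theta$ is at most the product of the two probabilities defining it. This product is the probability that $\ell\in\mathcal B_1\setminus\mathcal B_2$ and $\ell'\in\mathcal B_2\setminus\mathcal B_1$. After averaging over $G$ and the literals, we find $\mathbb E\theta\le\sqrt{\rho_n(s)}$.

We insert (13) and (14) in (12) and use $\mathcal E(\nu_G)\le e_{RS}$. This proves (11). ∎

## VII. THE ENERGY GAP

It remains to produce locking from backbones that are not nested. We do so by a local modification of the formula, as in the strict inequalities of percolation theory [17].

**Lemma 5.** *Let $r\ge2$, $\lambda\ge1$ and $\rho_0>0$. There are constants $\gamma,C_1>0$ such that, for all large $n$,*
$$\Delta_{n+2}\ge\gamma n\,\big|\{s\in[0,\tfrac12]:\rho_n(s)\ge\rho_0\}\big|-C_1. \tag{15}$$

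*Proof.* Put $N=n+2$ and fix $s\le1/2$ with $\rho_n(s)\ge\rho_0$. Consider the two systems $G_{N,s}+B_1$ and $G_{N,s}+B_2$.

Call a spin *fixed* if it takes one and the same value in all ground states of both systems. Call it *reversed* if it takes one value in all ground states of the first, and the opposite value in all those of the second. Let $f$ and $f'$ be the fractions of fixed and reversed spins.

**(I) Both kinds of spins occur.** Consider the event that the batches avoid the last two spins, and that the only constraints containing these spins are four clauses
$$S_{n+1}\vee c_1,\qquad(-S_{n+1})\vee c_2,\qquad S_{n+2}\vee c_3,\qquad S_{n+2}\vee c_4,$$
where the $c_i$ are $(K-1)$-clauses on the first $n$ spins. Its probability is at least $p_0-o(1)$, with $p_0=\frac12e^{-2\alpha K}(\alpha K/4)^4$.

Given this event, the $c_i$ are uniform and independent of each other and of the rest. The rest is within $o(1)$, in total variation, of the triple $(G,B_1,B_2)$ on $n$ spins considered in Section VI. Given the rest, there is probability $(q_1q_2)^{2(K-1)}$ that the literals of $c_1,c_3$ lie in $\mathcal B_1\setminus\mathcal B_2$ and those of $c_2,c_4$ in $\mathcal B_2\setminus\mathcal B_1$. Suppose that they do.

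Some ground state of $G+B_1$ satisfies $c_2$. Extended by $S_{n+1}=S_{n+2}=1$, it satisfies all four clauses. Consequently every ground state of the enlarged system satisfies the four clauses and restricts to a ground state of $G+B_1$. In such a state $c_1$ and $c_3$ are violated, which forces $S_{n+1}=S_{n+2}=1$.

The same argument with $B_2$ forces $S_{n+1}=-1$ and $S_{n+2}=1$. Thus $S_{n+1}$ is reversed and $S_{n+2}$ is fixed. By symmetry among the spins and Jensen's inequality,
$$\mathbb E[ff']\ge p_1:=\tfrac12\,p_0\,\rho_0^{2(K-1)} \tag{16}$$
for all large $n$, uniformly in the values of $s$ considered.

**(II) Making the two systems degenerate.** Choose an integer $L$ such that the two batches together contain more than $L$ clauses with probability at most $p_1^K/2$. Let $j$ be uniform on $\{-L,\dots,L\}$ and independent of everything else. Put
$$W(S)=\min\big(B_1(S),\,B_2(S)+j\big).$$
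This function is integer-valued and independent of $G_{N,s}$, and its law does not depend on $s$.

If the batches contain at most $L$ clauses, then with probability $1/(2L+1)$ we have
$$j=\min(G_{N,s}+B_1)-\min(G_{N,s}+B_2).$$
In that case, the ground states of $W+G_{N,s}$ are those of the first system together with those of the second.

**(III) Locking.** Choose two distinct patterns of $\mathcal P$. Suppose that the $K$ random indices select reversed spins at the positions where these patterns differ, and fixed spins at the other positions. This has probability at least $(ff')^K$.

In the degenerate case of step (II), $\Gamma$ then consists of two points, which differ exactly where the two patterns do. At least one sign vector $J$ maps these points onto the patterns. Using (16) and Jensen's inequality, we obtain
$$\mathbb P(\mathcal L)\ge\frac{2^{-K}}{2L+1}\Big(\mathbb E(ff')^K-\frac{p_1^K}2\Big)\ge\frac{2^{-K}p_1^K}{2(2L+1)} .$$

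Now average (5) over $W$ and integrate over $s\in[0,1]$. The right side is nonnegative for all $s$, and obeys the bound just found on the set appearing in (15). The integral of the left side is at most $\Delta_N+2\,\mathbb E\max|W|$, and $\mathbb E\max|W|\le2\lambda+L$. This proves (15). ∎

**Proof of Theorem 1.** By Theorem 2, $\delta=e_K-e_{RS}$ is positive. With $C$ as in Lemma 4, choose $s_0\in(0,1/2]$ and $\lambda\ge1$ such that $C(s_0+\lambda^{-1/2})\le\delta/4$. Let $\bar U_n$ be the average of $U_n(s)$ over $[0,s_0]$. Lemma 2 with $W=0$ gives
$$E_n\le\bar U_n\le E_n+\Delta_n+\lambda. \tag{17}$$

Suppose that $\Delta_N=o(N)$ along a subsequence. Fix $\epsilon>0$ and put $N'=\lceil(1+\epsilon)N\rceil$. Along the subsequence, (17) yields
$$\bar U_{N'}-\bar U_N\ge(N'-N)\,e_K-o(N).$$
Hence some $n\in[N,N')$ satisfies $\bar U_{n+1}-\bar U_n\ge e_K-o(1)$.

For this $n$, and $N$ large, Lemma 4 shows that the average of $\sqrt{\rho_n}$ over $[0,s_0]$ is at least $\delta/(2C)$. Since $\rho_n\le1$, we have $\sqrt{\rho_n(s)}\ge\delta/(4C)$ on a set of measure at least $s_0\delta/(4C)$. Lemma 5 now gives
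$$\Delta_{n+2}\ge\gamma'N-C_1,$$
where $\gamma'>0$ and $C_1$ do not depend on $\epsilon$.

On the other hand, as in step (I) of Lemma 4, the systems of sizes $k$ and $k+1$ are each obtained from a common system by adding at most $\alpha K$ constraints on average. This holds for both models, so $|\Delta_{k+1}-\Delta_k|\le2\alpha K$. It follows that
$$\Delta_{n+2}\le2\alpha K\epsilon N+o(N).$$
For $\epsilon<\gamma'/(2\alpha K)$ the two bounds contradict each other. Therefore $\liminf\Delta_N/N>0$. ∎

## VIII. CONCLUSION AND PERSPECTIVES

We have shown that, above the $K$-SAT threshold, grouping the clauses into bundles of a fixed type with random signs has an extensive cost. For $K=2$, the random field noticed in [1] is thus relevant to the ground state energy at every $\alpha>1$, although zero temperature RS theory cannot detect it. Lemmas 4 and 5 give the mechanism. When the RS energy is not exact, small perturbations rearrange the backbone so that distant spins can flip together. A single clause can always be satisfied by such a collective flip, whereas a bundle may forbid both configurations.

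Two questions remain open. First, our gap is not uniform as $\alpha$ decreases to the threshold. For $K=2$, the RS energies computed in [1] vanish as $(\alpha-1)^3$, and we have not shown that the three energies in (4) differ at this order. Second, for $K\ge3$, Theorem 1 shows that no $\mathcal P$-model remains satisfiable beyond $\alpha_c(K)$. It does not show that every $\mathcal P$-model with $r\ge2$ becomes unsatisfiable strictly earlier. Both questions seem to require estimates like those of Lemmas 4 and 5 with relative, rather than absolute, errors.

## APPENDIX A: THE CASE OF FULL SUPPORT

Suppose that $\nu$ has support $[0,1]$. We construct an admissible $\kappa$ with $Q(\kappa)>0$.

For small $h$, let $\kappa_h$ give the interval $[x,x+h]$ the weight $T(x)\,dx$, for $0\le x<1-h$. Two intervals of length $h$ with centres at distance $t$ have squared overlap $k_h(t)=((h-|t|)^+)^2$. The integral of $k_h$ is $2h^3/3$.

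In the first term of (10), keep only the event that $v$ and $v'$ exceed the right endpoints of $I$ and $I'$. The centre $t$ of $\varepsilon I$ then has weight at least $\Lambda_h(t)\,dt/(2\alpha K)$, where
$$\Lambda_h(t)=\Lambda(|t|+h/2)\,\mathbf 1_{\{|t|>h/2\}} .$$
The first term is therefore at least
$$\frac{(K-1)^2}8\iint\Lambda_h(t)\Lambda_h(t')\,\mathbb Ek_h(t-t'-z)\,dt\,dt'. \tag{A1}$$

In the second term, the overlap vanishes unless $v>\max(x,x')$. This event has probability at most $[T(x)T(x')]^{(K-2)/2}$. By the Cauchy–Schwarz inequality, the quantity subtracted in (10) is at most
$$\frac a2\iint T(x)^{K/2}T(x')^{K/2}k_h(x-x')\,dx\,dx'\le\frac{2h^3}3\cdot\frac a2\int_0^1T^K\,dx. \tag{A2}$$

As $h\to0$, the function $\Lambda_h$ tends to $\Lambda$ in $L^2$, and $3k_h/(2h^3)$ is an approximate identity. Convolution with the law of $z$ is a contraction of $L^2$. From (A1), (A2) and (6) we conclude that
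$$\liminf_{h\to0}\frac{3\,Q(\kappa_h)}{2h^3}\ge Q_*>0 .$$

Fix $h$ with $Q(\kappa_h)>0$ and normalize $\kappa_h$. Divide $[0,1]$ into finitely many short intervals, each of which has positive $\nu$-measure. Replace each endpoint of $I$ by a sample of $\nu$ conditioned on the short interval containing it. The resulting law is admissible, and tends weakly to $\kappa_h$ as the division is refined. The overlaps in (10) are bounded continuous functions of the endpoints, so $Q$ remains positive for a fine enough division. ∎

## REFERENCES

[1] R. Monasson and R. Zecchina, Phys. Rev. E **56**, 1357 (1997); arXiv:cond-mat/9606215.

[2] L. Viana and A. J. Bray, J. Phys. C **18**, 3037 (1985).

[3] M. Bayati, D. Gamarnik and P. Tetali, Ann. Probab. **41**, 4080 (2013).

[4] D. Coppersmith, D. Gamarnik, M. Hajiaghayi and G. B. Sorkin, Random Struct. Alg. **24**, 502 (2004).

[5] D. Panchenko, *The satisfiability threshold for random K-SAT and the zero-temperature Mézard–Parisi formula*, arXiv:2611.35973.

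[6] G. Carenini, *A polynomial scaling window for random k-SAT and a proof of the satisfiability conjecture*, ECCC Report TR26-229 (2026).

[7] OpenAI, *Computing the random 3-SAT threshold*, preprint (2026).

[8] S. Franz and M. Leone, J. Stat. Phys. **111**, 535 (2003).

[9] D. Panchenko and M. Talagrand, Probab. Theory Relat. Fields **130**, 319 (2004).

[10] P. Mottishaw and C. De Dominicis, J. Phys. A **20**, L375 (1987); M. Mézard and G. Parisi, J. Stat. Phys. **111**, 1 (2003).

[11] J. Ding, A. Sly and N. Sun, Ann. of Math. **196**, 1 (2022); A. Coja-Oghlan, N. Müller and J. B. Ravelomanana, arXiv:2011.02303; K. He, Z. Li and K. Yang, arXiv:2612.43793.

[12] D. Panchenko, Random Struct. Alg. **52**, 536 (2018); C. Jones, K. Marwaha, J. S. Sandhu and J. Shi, *Random Max-CSPs inherit algorithmic hardness from spin glasses*, ITCS 2023.

[13] C. McDiarmid, Adv. Appl. Probab. **13**, 40 (1981).

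[14] F. L. Toninelli, Europhys. Lett. **60**, 764 (2002).

[15] M. Aizenman, R. Sims and S. L. Starr, Phys. Rev. B **68**, 214403 (2003).

[16] G. Last and M. D. Penrose, Probab. Theory Relat. Fields **150**, 663 (2011).

[17] M. Aizenman and G. Grimmett, J. Stat. Phys. **63**, 817 (1991).
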